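\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dg}{D_{\mathrm{gap}}}

\begin{document}
\title{Perfect Privacy for Arbitrary Subsets of Markovian Sources: An Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain $X_0,\dots,X_N$ on $k$ states is to be published with some entries erased, so that the output is independent of the entries in a private set $\sS$. For a time-homogeneous chain and $\sS=\{0\}$, Ye, Liu, Parag and El Rouayheb showed that erasing one random window minimizes the expected number of erasures. We treat every $\sS$ in the same model. For each fixed $\epsilon>0$ we construct a perfectly private mechanism whose distortion is at most $1+\epsilon$ times the minimum. The number of operations is linear in $N$, quasi-polynomial in $k$, and independent of the mixing time. The main step is a structure theorem that also covers inhomogeneous chains: between two private entries, a number of windows polylogarithmic in $k$ brings the erasure rate within any fixed tolerance of the optimum. In that theorem $\Omega(\sqrt{\log k})$ windows can be necessary. Computing the exact minimum is \#P-hard, already for a homogeneous chain and two private entries.
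\end{abstract}

\section{Introduction}

The owner of a correlated sequence $X_0,\dots,X_N$ wants to hand over as much of it as possible while the entries indexed by a set $\sS$ stay secret. Entries may be erased but not altered, and the output $Y$ must satisfy
\begin{equation}\label{pp}
I(X_\sS;Y)=0.
\end{equation}
Erasing $X_\sS$ alone is rarely enough. A person who withholds a few disease-related sites of a genome still exposes them through the neighboring sites, and a data-dependent pattern of erasures can be informative too.

Ye, Liu, Parag and El Rouayheb \cite{src} treat a Markov chain with transition matrix $P$ and $\sS=\{0\}$. It is then optimal to erase the data up to a random time and release the rest, and the expected number of erasures is
\begin{equation}\label{old}
\sum_{t=0}^N\Big(1-\sum_x\min_aP^t(a,x)\Big).
\end{equation}
They name the protection of an arbitrary set $\sS$ as a further goal. The new difficulty lies between two private entries. There the data form a Markov bridge, and a released entry separates its neighbors from only one of the two secrets.

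We show that the optimum can nevertheless be approached to any relative precision, for every $\sS$, while \eqref{pp} holds exactly. The idea is to make all decisions on a small \emph{skeleton} of equally spaced entries, and then to release everything between adjacent skeleton entries that were both released. An entropy argument shows that little is lost, even though the size of the skeleton depends neither on $N$ nor on the transition probabilities.

\subsection{Related Works}

Ye, Cho and El Rouayheb \cite{geno} posed the problem for general $\sS$, following work on ON-OFF privacy \cite{onoff}. They gave an exact linear program of size exponential in $N$, a single-letter lower bound, and a sequential mechanism. That mechanism meets the bound when the first entry of a Markov chain is private. With two private entries it can be far from optimal in every processing order (Example~\ref{ex}). The paper \cite{src} relates the case $\sS=\{0\}$ to the strong stationary times of Aldous and Diaconis \cite{ad}.

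Ma{\ss}ny, Bitar, Ye and El Rouayheb \cite{mas1,mas2} study mechanisms that treat each entry separately and allow positive leakage about one entry. Chakraborty et al.\ \cite{chak} study deletion under database dependencies, and prove \#P-hardness for a different quantity, a measure of leakage.

Redaction is equivalent to a coupling problem, and the single-letter bound is a sum of Doeblin coefficients, whose coupling interpretation is developed in \cite{ms}. The case $\sS=\{0\}$ parallels maximal coupling of Markov chains \cite{grif}. Coupled chains that have met cannot always be glued together without changing their laws \cite{ros,hm}, and this is the obstacle in our main proof. We use three familiar devices against it: pigeonholing on a bounded entropy, as in \cite{tao}; sets built by repeated doubling, as in Szemer\'edi's cube lemma \cite{sz}; and shifted partitions \cite{shift}.

\subsection{Contributions}

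\noindent\textit{An approximation scheme for every private set.} In the model of \cite{src}, we achieve $1+\epsilon$ times the minimum distortion for any $\sS$, with a number of operations linear in $N$ (Theorem~\ref{main}). For widely separated private entries the minimum has an asymptotically exact formula (Theorem~\ref{two}).

\noindent\textit{A window theorem for general chains.} For any finite Markov chain, polylogarithmically many windows between consecutive private entries give a nearly optimal erasure rate (Theorem~\ref{skel}).

\noindent\textit{Limits.} The number of windows in Theorem~\ref{skel} must grow with the alphabet (Theorem~\ref{many}). Unless $\mathrm{FP}=\#\mathrm{P}$, no formula computable in polynomial time extends \eqref{old} exactly to two private entries (Theorem~\ref{hard}).

\section{Problem Setting}

Let $X_0\to\cdots\to X_N$ be a Markov chain with a known law on a set $\sX$ of size $k\ge2$. We call it an \emph{ergodic source} if it is time-homogeneous, irreducible and aperiodic, and $X_0$ has full support. This is the model of \cite{src}, where full support is implicit in the minimum in \eqref{old}. Let $\sS\subseteq\{0,\dots,N\}$ be nonempty. We assume that no $X_s$ with $s\in\sS$ is constant, which is automatic for an ergodic source.

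A \emph{mechanism} is a channel from $X_{[0:N]}$ to $Y_{[0:N]}$ with $Y_t\in\{X_t,\ast\}$. It is \emph{private} if \eqref{pp} holds. Its \emph{distortion} is $\EE|\{t:Y_t=\ast\}|$, and $D^*$ is the least distortion of a private mechanism. A \emph{window} is a maximal interval of released positions.

A \emph{gap} is a maximal interval of positions outside $\sS$. It is \emph{inner} if it has two private neighbors and \emph{outer} if it has one. When discussing one gap, we number its positions $[n]=\{1,\dots,n\}$. Its \emph{secret} $c$ is the value of its private neighbors. Let $\sC$ be the set of secrets of positive probability, so that $|\sC|\le k^2$, and let $\mu_c$ be the law of $X_{[1:n]}$ given $c$. A mechanism for the gap sees $c$ and $X_{[1:n]}$, and is private if the law of its output is the same for all $c$. Write $\Dg$ for the least distortion of such a mechanism. Then
\begin{equation}\label{split}
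D^*=|\sS|+\sum_{\text{gaps}}\Dg .
\end{equation}
Indeed, a private mechanism must erase $\sS$, and it induces a private mechanism for each gap. Conversely, given $X_\sS$ the gaps are independent, with laws that depend only on their own secrets. Private mechanisms for the gaps, run independently, therefore satisfy \eqref{pp}.

In running times, the input probabilities are rational, and we count arithmetic operations and tosses of coins with rational bias.

\section{Background on Couplings and Release Times}

A \emph{coupling} for a gap is a family $(X^c)_{c\in\sC}$ on one probability space with $X^c\sim\mu_c$. Its \emph{agreement set} is
\[
A=\{t\in[n]:X^c_t\text{ is the same for all }c\}.
\]
A coupling yields a private mechanism: given $c$ and the data $x$, sample the family conditionally on $X^c=x$ and release $A$. A private mechanism yields a coupling: sample $Y$, and then each $X^c$ from the law of the data given $Y$ and $c$. All released positions then lie in $A$. Hence
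\begin{equation}\label{coup}
n-\Dg=\max_{\text{couplings}}\EE|A|.
\end{equation}
A private mechanism also has $\PP(Y_t=x)\le\nu_t(x):=\min_c\mu_c(X_t=x)$. This gives the bound of \cite[Theorem 2]{geno}:
\begin{equation}\label{single}
\Dg\ge\sum_{t=1}^n(1-\alpha_t),\qquad\alpha_t:=\sum_x\nu_t(x).
\end{equation}

We need the one-sided mechanism of \cite{src,geno} in an explicit form, modeled on \cite{ad}. Consider a chain whose step from $t-1$ to $t$ has matrix $P_t$. For $a$ in the support of $X_0$, let $p_t(a,x)=\PP(X_t=x\mid X_0=a)$. Put $f_0=0$ and, for $t\ge1$,
\[
f_t(x)=\min_ap_t(a,x),\qquad\phi_t=f_t-f_{t-1}P_t .
\]
We have $\phi_t\ge0$, because $f_{t-1}P_t\le p_t(a,\cdot)$ for every $a$. The \emph{release time} $\sigma$ is defined by stopping at $t\ge1$, if not stopped before, with probability
\begin{equation}\label{haz}
\frac{\phi_t(X_t)}{p_t(X_0,X_t)-f_t(X_t)+\phi_t(X_t)}\qquad(0/0:=0).
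\end{equation}

\begin{lem}\label{one}
For all $a$, $x$ and $t\ge1$,
\[
\PP(\sigma=t,X_t=x\mid X_0=a)=\phi_t(x),\qquad\PP(\sigma\le t,X_t=x\mid X_0=a)=f_t(x).
\]
\end{lem}
\begin{proof}
The second identity holds at time $0$. If it holds at $t-1$, the Markov property gives $\PP(\sigma<t,X_t=x\mid X_0=a)=f_t(x)-\phi_t(x)$. The denominator in \eqref{haz} is then $\PP(\sigma\ge t,X_t=x\mid X_0=a)$, and both identities follow at $t$.
\end{proof}

Releasing everything from $\sigma$ onward is thus private and meets \eqref{single}. The reversal of a Markov chain is a Markov chain, so this solves both outer gaps exactly.

\section{Main Results}

For $\eta\in(0,1/2]$, let $J=2^r$ be the least power of two with $J\ge7/\eta$, and set
\begin{equation}\label{par}
R=\lceil J^6\ln(2k)\rceil,\qquad B=2RJ,\qquad m(k,\eta)=2JB^{r+1}.
\end{equation}

\begin{thrm}[Approximation Scheme]\label{main}
Let $\epsilon\in(0,1/2]$ and
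\[
m=m(k,\epsilon^3/64)=(\epsilon^{-1}\log_2k)^{O(\log(1/\epsilon))}.
\]
For every ergodic source and every $\sS$, there is a private mechanism with distortion at most $(1+\epsilon)D^*$ that releases at most $m$ windows in each gap. It can be constructed and run with $Nk^{O(m)}$ operations. The implied constants are absolute.
\end{thrm}

When there is no inner gap the mechanism is exactly optimal, so $\sS=\{0\}$ recovers \eqref{old}. In each inner gap it uses one of the next two constructions.

\subsection{Skeleton mechanism for general chains}

Given $m$, let $g=\lceil n/m\rceil$. The \emph{skeleton} $\Gamma$ is the set of multiples of $g$ in $[n]$, so $|\Gamma|\le m$. For $y\in(\sX\cup\{\ast\})^\Gamma$, let $v(y)$ be the number of released points plus $g-1$ times the number of adjacent skeleton pairs with both points released. Take variables $q_c(x,y)\ge0$, where $c\in\sC$, $x\in\sX^\Gamma$ and $y$ is a redaction of $x$, and variables $q(y)$. Solve
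\begin{equation}\label{lp}
\max\sum_yq(y)v(y)\quad\text{subject to}\quad\sum_yq_c(x,y)=\mu_c(X_\Gamma=x),\quad\sum_xq_c(x,y)=q(y).
\end{equation}
The \textbf{Skeleton Mechanism} draws $Y_\Gamma$ with probabilities proportional to $q_c(X_\Gamma,\cdot)$. It then releases every point between two adjacent released skeleton points, and erases the remaining points.

\begin{thrm}[Skeleton Mechanism]\label{skel}
For any gap of any finite Markov chain, the Skeleton Mechanism with $m=m(k,\eta)$ is private, releases at most $m$ windows, and has distortion at most $\Dg+\eta n$.
\end{thrm}

By \eqref{split}, distortion $D^*+\eta N$ is therefore achievable in this way without homogeneity or any mixing assumption.

\subsection{Two-sided mechanism for long gaps}

An error of $\eta n$ is too large when $\Dg$ is much smaller than $n$. For an ergodic source that case has an explicit solution. Let $\pi$ be the stationary law and $\hat P(x,y)=\pi(y)P(y,x)/\pi(x)$. Consider an inner gap with neighbors $X_0$ and $X_L$, where $L=n+1$. Define
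\[
d_t=1-\sum_x\min_aP^t(a,x),\qquad\hat d_t=1-\sum_x\min_b\hat P^t(b,x),\qquad T=\sum_{t=1}^n(d_t+\hat d_t),
\]
\[
\rho_t(a,b)=\frac{P^t(a,b)}{\pi(b)},\qquad M=\max_{a,b}\rho_L(a,b)\ge1,\qquad\Delta=1-\frac1M .
\]
The \textbf{Two-Sided Mechanism} runs \eqref{haz} forward from $X_0$ with $P$, stopping at position $\sigma$. With independent coins it runs \eqref{haz} backward from $X_L$ with $\hat P$, stopping at position $\tau$. If both scans stop in the gap and $\sigma\le\tau$, it releases $X_{[\sigma:\tau]}$ with probability $\rho_L(X_0,X_L)/M$. Nothing else is released.

\begin{thrm}[Two-Sided Mechanism]\label{two}
For an inner gap of an ergodic source, the Two-Sided Mechanism is private and has distortion at most $T+n\Delta$. Conversely, $\Dg\ge T/2$, and for every integer $1\le w\le n/2$,
\begin{equation}\label{low}
\Dg\ge\Big(1-\frac{2T}w\Big)T+\Big(1-\frac{2w}n\Big)n\Delta .
\end{equation}
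\end{thrm}

Thus $\Dg=(1-o(1))(T+n\Delta)$ as $(T+1)/n\to0$, uniformly over all chains. Here $T$ is the cost of the two secrets taken separately, and $n\Delta$ is the cost of their dependence.

\begin{exmp}\label{ex}
Fix $N\ge2$ and $\sS=\{0,N\}$. Let $X_0$ be uniform. At each step the chain stays put with probability $\theta=k^{-1/(N-1/2)}$ and otherwise draws a uniform state. As $k\to\infty$, we have $d_t=\hat d_t=\theta^t\to0$ and $M=1+(k-1)\theta^N\to1$. So $D^*=2+o(1)$, and $\alpha_t\to1$ throughout the gap.

The sequential mechanism of \cite{geno}, in any order, first treats some gap position $j$. It releases it with probability $\alpha_j$, looking only at $(X_0,X_j,X_N)$. Given $X_0=X_j=X_N=x$, the path is constant with probability $1-o(1)$, because $k\theta^{N-1}\to\infty$. By privacy, the law of $Y$ given $Y_j=x$ can be computed under the secret $(x,x)$. Hence, with probability $1-o(1)$, no symbol other than $X_j$ is released. Since $\PP(X_t=X_j)\to0$ for $t\ne j$, its distortion is $N-o(1)$.
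\end{exmp}

\subsection{Limits of window schemes and exact formulas}

\begin{thrm}[Many Windows Are Needed]\label{many}
For every $n\ge2$ there is an inhomogeneous chain with $2^{O(n^2)}$ states, $N=n+1$ and $\sS=\{0,N\}$, for which every private mechanism with distortion at most $D^*+n/48$ releases at least $n/48$ windows on average.
\end{thrm}
\begin{proof}
See Appendix~\ref{appmany}.
\end{proof}

\begin{thrm}[Hardness]\label{hard}
Computing $D^*$ exactly is \#P-hard, even for an ergodic source with rational $P$, uniform $X_0$, $\sS=\{0,N\}$, and $N$ given in unary.
\end{thrm}
\begin{proof}
See Appendix~\ref{apphard}.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{skel}}

Given $c$, $X_\Gamma$ and $Y_\Gamma$, the stretches between adjacent skeleton points are independent bridges. The law of each depends only on its two endpoints. For a released stretch these are visible in $Y_\Gamma$, whose law is $q$ under every $c$. This proves privacy. Every window contains a skeleton point, so there are at most $m$ windows.

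If $n\le m$, then $g=1$ and \eqref{lp} optimizes over all private mechanisms. For $n>m$ we need Lemmas~\ref{fill} and~\ref{probe}. The first turns scattered agreement on both sides of an interval into agreement on the whole interval. For sets of integers, $E<E'$ means $\max E<\min E'$.

\begin{lem}\label{fill}
Let $I\subseteq Z\subseteq[n]$ be intervals, and let
\[
E_R<\dots<E_1<I<E_1'<\dots<E_R',
\]
where the $E_j$ and $E'_j$ are nonempty subsets of $Z$ with at most $J$ points each. For any coupling, with agreement set $A$, there is another coupling with the same joint law outside $Z$ that agrees on all of $I$ with probability at least
\[
\frac1R\sum_{j=1}^R\PP(A\text{ meets both }E_j\text{ and }E_j')-J^2\sqrt{\frac{\ln(2k)}R}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a packing program.} Let $O^c$ be the restriction of $X^c$ to $[n]\setminus Z$, and let $\gamma$ be the law of $O=(O^c)_c$. Write $\mu_c(w,z)=\PP(O^c=w,X^c_I=z)$. Take variables $\kappa(o,z)\ge0$ for $o$ in the support of $\gamma$ and $z\in\sX^I$. Let $p\le1$ be the maximum of $\sum_{o,z}\kappa(o,z)$ subject to
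\[
\sum_z\kappa(o,z)\le\gamma(o)\quad\text{for all }o,\qquad\sum_{o:\,o^c=w}\kappa(o,z)\le\mu_c(w,z)\quad\text{for all }c,w,z .
\]
Fix a maximizer, and let $e_c(w,z)$ be the slack in the second constraint.

Draw $O\sim\gamma$. With probability $\kappa(O,z)/\gamma(O)$, give every path the value $z$ on $I$. With the remaining probability, draw the value of each path $c$ on $I$ proportionally to $e_c(O^c,\cdot)$. The event that this second case occurs and $O^c=w$ has probability $\sum_ze_c(w,z)$. So $O^c$ and the new value on $I$ have joint law $\mu_c(w,z)$. Complete each path on $Z\setminus I$ from its conditional law under $\mu_c$. This is a coupling that keeps $\gamma$ and agrees on $I$ with probability at least $p$. It remains to bound $p$ from below, and for this we return to the original coupling.

\emph{Step 2: averaging the dual.} By linear programming duality there are $\lambda(o)\ge0$ and $h_c(w,z)\ge0$ with
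\begin{equation}\label{dual}
\lambda(o)+\sum_ch_c(o^c,z)\ge1\quad\text{for all }o,z,\qquad\EE\lambda(O)+\sum_c\beta_c=p,
\end{equation}
where $\beta_c=\EE h_c(O^c,X_I^c)$. Truncating $h_c$ at $1$ keeps it feasible and optimal, so assume $h_c\le1$.

For $s,t\in Z$ with $s<\min I$ and $t>\max I$, define
\[
h_c^{s,t}=\EE\big[h_c(O^c,X^c_I)\,\big|\,X^c_{[1:s]},X^c_{[t:n]}\big],\qquad\xi^{s,t}=\lambda(O)+\sum_ch_c^{s,t}.
\]
Then $\xi^{s,t}\ge0$ and $\EE\xi^{s,t}=p$. By the Markov property,
\[
h_c^{s,t}=\sum_zb_{s,t}(z\mid X^c_s,X^c_t)\,h_c(O^c,z),
\]
where $b_{s,t}(z\mid x,x')=\PP(X_I=z\mid X_s=x,X_t=x')$ does not depend on $c$. If $s,t\in A$, all secrets therefore average over the same law of $z$, and \eqref{dual} gives
\begin{equation}\label{hit}
\xi^{s,t}\ge1\quad\text{on the event }\{s,t\in A\}.
\end{equation}

\emph{Step 3: entropy.} Let $\Phi(s,t)=\sum_c\EE[h_c^{s,t}\ln h_c^{s,t}]$. Since $h_c\le1$ and $\sum_c\beta_c\le1$, Jensen's inequality gives
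\begin{equation}\label{range}
0\ge\Phi(s,t)\ge\sum_c\beta_c\ln\beta_c\ge-\ln(|\sC|+1)\ge-2\ln(2k).
\end{equation}
Let $s'\le s$ and $t'\ge t$ lie in $Z$. Then $h_c^{s',t'}$ is a conditional expectation of $h_c^{s,t}$, so
\[
\Phi(s,t)-\Phi(s',t')=\sum_c\EE\Big[h_c^{s,t}\ln\frac{h_c^{s,t}}{h_c^{s',t'}}\Big].
\]
This is the relative entropy between the measures $\mu_c(x)h_c^{s,t}(x)$ and $\mu_c(x)h_c^{s',t'}(x)$ on pairs $(c,x)$. Both have total mass $\sum_c\beta_c\le1$. The difference is thus nonnegative, and Pinsker's inequality yields
\begin{equation}\label{pins}
\EE(\xi^{s,t}-\xi^{s',t'})_+\le\sum_c\EE(h_c^{s,t}-h_c^{s',t'})_+\le\sqrt{\frac{\Phi(s,t)-\Phi(s',t')}2}.
\end{equation}

Put $s_j=\min E_j$, $t_j=\max E_j'$, $\Phi_j=\Phi(s_j,t_j)$ and $\Phi_0=0$. Every $(s,t)\in E_j\times E_j'$ satisfies $\Phi_j\le\Phi(s,t)\le\Phi_{j-1}$. By \eqref{hit},
\[
\mathbf 1\{A\text{ meets both }E_j\text{ and }E_j'\}\le\xi^{s_j,t_j}+\sum_{(s,t)\in E_j\times E'_j}(\xi^{s,t}-\xi^{s_j,t_j})_+ .
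\]
By \eqref{pins}, the right side has mean at most $p+J^2\sqrt{(\Phi_{j-1}-\Phi_j)/2}$. Average over $j$, and use the concavity of the square root and \eqref{range}.
\end{proof}

Now fix a coupling attaining \eqref{coup}, and let $U=\EE|A|=n-\Dg$. Put $\ell_i=gB^i$. As $n>m$, we have $g\le2n/m$, and so $\ell_{r+1}\le n/J$. The next lemma supplies the sets $E_j$ and $E'_j$.

\begin{lem}\label{probe}
There are $i\in\{0,\dots,r\}$ and a nonempty set of integers $\Pi\subseteq[0,2\ell_i)$ with $|\Pi|\le J$ such that, for every integer $0\le e\le\ell_{i+1}$,
\begin{equation}\label{both}
\sum_{t\in\mathbb Z}\PP(A\text{ meets both }t+\Pi\text{ and }t+e+\Pi)\ge U-\frac nJ .
\end{equation}
\end{lem}

\begin{proof}
Start with $\Pi_0=\{0\}$. If $\Pi_i$ violates \eqref{both} for some $0\le e\le\ell_{i+1}$, set $\Pi_{i+1}=\Pi_i\cup(e+\Pi_i)$. Inductively $|\Pi_i|\le2^i$ and $\Pi_i\subseteq[0,2\ell_i)$. Let
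\[
\psi_i=\sum_{t\in\mathbb Z}\PP(A\text{ meets }t+\Pi_i)-\Big(U-\frac nJ\Big).
\]
Then $\psi_0=n/J$, and by inclusion--exclusion a violation gives $\psi_{i+1}>2\psi_i$. If all of $\Pi_0,\dots,\Pi_r$ failed, we would have $\psi_{r+1}>2n$. But $A\subseteq[n]$ implies $\psi_{r+1}\le n+2\ell_{r+1}+n/J\le2n$.
\end{proof}

Take $i$ and $\Pi$ from Lemma~\ref{probe}. Write $\ell=\ell_{i+1}$ and $w=2\ell_i$, so that $Rw=\ell/J$. For $u\in\mathbb Z$ and $1\le j\le R$, define
\begin{align*}
Z(u)&=[u,u+\ell),&I(u)&=[u+Rw,\,u+\ell-Rw),\\
E_j(u)&=u+(R-j)w+\Pi,&E_j'(u)&=u+\ell-(R-j+1)w+\Pi .
\end{align*}
These sets are ordered as in Lemma~\ref{fill}. Let $H(u)$ be the average over $j$ of the probability that $A$ meets both $E_j(u)$ and $E_j'(u)$. The shift from $E_j(u)$ to $E'_j(u)$ lies in $[0,\ell]$ and does not depend on $u$. Hence \eqref{both} gives $\sum_uH(u)\ge U-n/J$.

Some residue class of $u$ modulo $\ell$ carries at least a fraction $1/\ell$ of this sum, and its zones $Z(u)$ partition $\mathbb Z$. Zones disjoint from $[n]$ have $H(u)=0$, and at most two zones lie only partly in $[n]$. Since $\ell\le n/J$, the zones of this class inside $[n]$ satisfy $\sum H(u)\ge(U-3n/J)/\ell$.

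Apply Lemma~\ref{fill} to these zones one after another. Each application preserves the joint law in every other zone. It therefore changes neither the agreement already obtained nor the values $H(u)$ still to be used. By \eqref{par} the error is at most $1/J$ per zone, and there are at most $n/\ell$ zones. In the final coupling, the expected number of intervals $I(u)$ of full agreement is at least $(U-4n/J)/\ell$.

Restrict this coupling to $\Gamma$ and release the skeleton points of agreement. This gives a feasible point of \eqref{lp}. An interval $I(u)$ of full agreement contributes to $v$ all positions from its first skeleton point to its last. Their number is at least $\ell-2\ell/J-2g\ge(1-3/J)\ell$. The value of \eqref{lp} is therefore at least
\[
\Big(1-\frac3J\Big)\Big(U-\frac{4n}J\Big)\ge U-\frac{7n}J\ge U-\eta n .
\]
This value is the expected number of points that the Skeleton Mechanism releases, which proves the theorem.\hfill$\square$

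\subsection{Proof of Theorem~\ref{two}}

The bridge laws $\mu_c$ are the same for all initial laws of full support, so we may assume the chain is stationary. Let $f_t,\phi_t$ and $\hat f_t,\hat\phi_t$ be the quantities of Lemma~\ref{one} for $P$ and $\hat P$. Note that $f_t\le\pi$ and $\hat f_t\le\pi$.

\emph{Privacy.} Let $1\le s\le t\le n$. Given $X_{[s:t]}$, the events $\{X_0=a,\sigma=s\}$ and $\{X_L=b,\tau=t\}$ are independent, and their probabilities depend only on $X_s$ and $X_t$, respectively. By Lemma~\ref{one},
\[
\PP(X_0=a,\sigma=s,X_{[s:t]}=x_{[s:t]},\tau=t,X_L=b)=\frac{\pi(a)\phi_s(x_s)}{\pi(x_s)}\,\PP(X_{[s:t]}=x_{[s:t]})\,\frac{\pi(b)\hat\phi_{L-t}(x_t)}{\pi(x_t)}.
\]
Conditioning on the secret $(a,b)$ divides this by $\pi(a)\pi(b)\rho_L(a,b)$, and the final coin multiplies it by $\rho_L(a,b)/M$. The result does not depend on $(a,b)$. The fully erased output takes the remaining probability, so the mechanism is private.

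\emph{Distortion.} The same computation for the event $\{\sigma\le t\le\tau,\,X_t=x\}$ gives
\[
\PP(Y_t\ne\ast)=\frac1M\sum_x\pi(x)\,\frac{f_t(x)}{\pi(x)}\,\frac{\hat f_{L-t}(x)}{\pi(x)}\ge\frac{1-d_t-\hat d_{L-t}}M\ge1-\Delta-d_t-\hat d_{L-t}.
\]
Here we used $uv\ge u+v-1$ for $u,v\le1$. Summing over $t$ gives the bound $T+n\Delta$.

\emph{Converse.} We claim that
\begin{equation}\label{three}
1-\alpha_t\ge\max\{d_t,\ \hat d_{L-t},\ \Delta-d_t-\hat d_{L-t}\}.
\end{equation}
Averaging over one or both endpoints shows that $\nu_t\le f_t$, $\nu_t\le\hat f_{L-t}$ and $\nu_t\le\pi$. This gives the first two terms.

For the third, pick $(a,b)$ with $\rho_L(a,b)=M$, and put $u(x)=\rho_t(a,x)$ and $v(x)=\rho_{L-t}(x,b)$. Under this secret $X_t$ has law $\pi uv/M$. The inequality $\min\{1,uy\}\le\min\{1,y\}+(u-1)_+$, used twice, gives
\[
\frac{\nu_t}\pi\le\min\Big\{1,\frac{uv}M\Big\}\le\frac1M+(u-1)_++(v-1)_+ .
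\]
Since $\EE_\pi u=1$ and $u\ge f_t/\pi$, we have $\EE_\pi(u-1)_+=\EE_\pi(1-u)_+\le d_t$. Likewise $\EE_\pi(v-1)_+\le\hat d_{L-t}$. This proves \eqref{three}. Its first two terms and \eqref{single} give $\Dg\ge T/2$.

Write $P^t=\mathbf 1f_t+d_tQ_t$ with $Q_t$ stochastic. Multiplying two such decompositions gives the standard inequality $d_{s+t}\le d_sd_t$. In particular $d_t$ is nonincreasing, so $d_w\le T/w$. The same holds for $\hat d$, and therefore
\[
T':=\sum_{t=w+1}^n(d_t+\hat d_t)\le\frac{T^2}w .
\]
In \eqref{single}, use the first term of \eqref{three} for $t\le w$, the second for $t>n-w$, and the third in between. This gives $\Dg\ge(T-T')+(n-2w)\Delta-T'$, which implies \eqref{low}.\hfill$\square$

\subsection{Proof of Theorem~\ref{main}}

By \eqref{split} it suffices to achieve $(1+\epsilon)\Dg$ in each gap. Outer gaps are solved exactly by Lemma~\ref{one}. For an inner gap there are three cases.
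\begin{enumerate}
\item If $n<8/\epsilon$, then $n\le m$ and the Skeleton Mechanism is exactly optimal.
\item If $T>\epsilon^2n/32$, then $\Dg\ge\epsilon^2n/64$ by Theorem~\ref{two}. By Theorem~\ref{skel}, the Skeleton Mechanism has distortion at most $\Dg+\epsilon^3n/64\le(1+\epsilon)\Dg$.
\item Otherwise take $w=\lfloor\epsilon n/4\rfloor\ge\epsilon n/8$ in \eqref{low}. Both $2T/w$ and $2w/n$ are at most $\epsilon/2$. The Two-Sided Mechanism then has distortion at most $\Dg/(1-\epsilon/2)\le(1+\epsilon)\Dg$.
\end{enumerate}
The matrix products, the values $T$ and $M$, and the stopping rules take $O(Nk^3)$ operations in total. Each program \eqref{lp} has size $k^{O(m)}$, and its constraint matrix has entries in $\{0,\pm1\}$. Tardos \cite{tardos} showed that such a program can be solved with a number of arithmetic operations polynomial in the dimensions of the matrix, whatever the objective and the right-hand side. There are at most $N$ gaps, which gives the stated count.\hfill$\square$

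\section{Discussion and Conclusion}

With one private endpoint, a single window and the formula \eqref{old} describe the optimum. With a general private set, exact evaluation is \#P-hard, yet for an ergodic source the optimum can be approached to any relative precision with zero leakage.

The constant $m$ is very large, so the Skeleton Mechanism with our parameters is of theoretical interest. It remains exactly private with any smaller skeleton. For inhomogeneous chains we prove only the additive guarantee $D^*+\eta N$, and a factor $1+\epsilon$ remains open there. We also do not know whether the running time can be made polynomial in $k$. Theorem~\ref{many} rules out a skeleton of constant size for general chains, but it does not do so for ergodic sources.

\appendices

\section{Proof of Theorem~\ref{many}}\label{appmany}

Both appendices use the following \emph{thinning} step. Call an output nonempty if it releases something. Suppose that, under every secret, some redaction rule produces each nonempty $y$ with probability at least $q(y)$. Replace $y$ by the fully erased output with a suitable probability depending on $y$ and the secret. This gives a private mechanism that produces each nonempty $y$ with probability exactly $q(y)$.

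\emph{The chain.} Let $Q$ be the uniform law on complete flags $0=V_0\subset V_1\subset\dots\subset V_{n+1}=\mathbb F_8^{n+1}$, where $\dim V_t=t$. A \emph{label} is a pair of subspaces $a=(W,W')$ with $W\subset W'$, $1\le\dim W\le n-1$ and $\dim W'=\dim W+1$. Let $F_a(V_1)=1/2$ if $V_1\subseteq W$, and $G_a(V_n)=1/2$ if $V_n\supseteq W'$. Both functions equal $1$ otherwise.

For labels $a$ and $b$, give the path $(a,V_1,\dots,V_n,b)$ weight $F_a(V_1)Q(V)G_b(V_n)$. For each $a$ add a new state $\hat a$ and a path $(a,\hat a,\dots,\hat a,a)$, weighted so that the paths from $a$ to $a$ have total weight $3$. The weights factor over consecutive pairs of states, so normalizing them gives a Markov chain. It has $2^{O(n^2)}$ states.

\emph{A mechanism releasing $n/8$ points.} Let $q$ be the law of the output when a uniform flag is shown on an independent uniform subset $A\subseteq[n]$. We produce each nonempty $y$ with probability at least $q(y)/4$ under every secret. Under $(a,b)$ with $a\ne b$, each flag has probability at least $Q(V)/4$, so fair coins suffice.

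Under $(a,a)$ with $a=(W,W')$, put
\[
\sigma=\max\{t:V_t\subseteq W\},\qquad\tau=\min\{t:V_t\supseteq W'\}.
\]
Then $\sigma<\tau$. Release whichever of $\sigma,\tau$ lie in $[n]$, and use fair coins elsewhere. The product $F_aG_a$ contains one factor $1/2$ for each forced position. So, with $\bar A=A\cup\{0,n+1\}$, the pair $(V,A)$ has probability
\[
\tfrac13\,Q(V)\,2^{-n}\,\mathbf 1\{\sigma,\tau\in\bar A\}.
\]
Fix $A$, and condition $Q$ on the subspaces shown. Let $s$ be the last index in $\bar A$ with $V_s\subseteq W$, and let $s'$ be the next index in $\bar A$. The event $\sigma\notin\bar A$ requires $V_{s+1}\subseteq W$. Now $V_{s+1}/V_s$ is a uniform line in $V_{s'}/V_s$, and $(W\cap V_{s'})/V_s$ is a proper subspace. The event thus has conditional probability at most $1/8$. The dual argument, with hyperplanes, gives the same bound for $\tau\notin\bar A$. Each nonempty $y$ therefore has probability at least $\frac13\cdot\frac34\,q(y)$. After thinning, $n/8$ points are released on average.

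\emph{Counting windows.} A private mechanism never releases a state $\hat a$, since it is impossible under other secrets. For $a=(W,W')$ with $\dim W=t$, computing under the secret $(a,a)$ gives
\[
\PP(Y_t=W,\,Y_{t+1}=W')\le\tfrac1{12}\,Q(V_t=W,\,V_{t+1}=W').
\]
So two adjacent points are both released with probability at most $1/12$. The number of windows is the number of released points minus the number of released adjacent pairs. For a mechanism within $n/48$ of the optimum, its mean is at least $n/8-n/48-n/12=n/48$.\hfill$\square$

\section{Proof of Theorem~\ref{hard}}\label{apphard}

We reduce from counting the satisfying assignments of a CNF formula, which is \#P-hard \cite{val}. Let the formula have $\ell\ge2$ variables, $d\ge1$ clauses and $\#\mathrm{SAT}$ solutions. Put $n=\ell(d+1)$ and $N=n+1$.

\emph{The main graph.} Read $n$ bits as $d+1$ rows of length $\ell$, each row an assignment. A \emph{main node} in layer $t\in[n]$ records the $t$th bit and a check bit. In row $j\le d$, the check bit says whether the part of that row read so far satisfies clause $j$. In the last row it is $1$. Keep the nodes that can occur, and join those that can follow one another. There are $2^n$ \emph{full paths} from layer $1$ to layer $n$. They have at most $\Sigma=n^22^n$ subpaths, called \emph{segments}.

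A pair $(x,y)$ of main nodes in layers $i\le j$ is \emph{blocked} in either of two cases:
\begin{enumerate}
\item $j-i>\ell$;
\item $j-i=\ell$, the two data bits agree, and the check bit of $x$ is $1$ if $\ell$ divides $i$.
\end{enumerate}
There are between $1$ and $16n^2$ blocked pairs. For a full path $\gamma$, fix a longest segment $\omega(\gamma)$ whose pair of ends is not blocked. It has $\ell$ nodes if all rows of $\gamma$ are the same satisfying assignment, and $\ell+1$ nodes otherwise. Hence
\begin{equation}\label{count}
\Omega:=\sum_\gamma|\omega(\gamma)|=2^n(\ell+1)-\#\mathrm{SAT}.
\end{equation}

\emph{The chain.} Let $K=33n^3\Sigma$. Edges have weight $1$ unless stated otherwise. The \emph{labels} are the blocked pairs and a symbol $0$.
\begin{enumerate}
\item Each label has a source in layer $0$, a sink in layer $N$, and a \emph{side path} of length $N$ between them through new nodes. Sources, sinks and side nodes are called \emph{rare}.
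\item The source of $0$ has an edge of weight $K$ to each main node of layer $1$. Each main node of layer $n$ has an edge to the sink of $0$.
\item A blocked label $(x,y)$, in layers $i$ and $j$, has two more paths of new nodes. Its entrance track runs from its source through layers $1,\dots,n-1$, and its exit track runs through layers $2,\dots,n$ to its sink. Each main node $x'$, in layer $s$, receives an edge from layer $s-1$ of the entrance track. Its weight is $1$ if $s<i$ or $x'=x$, and $K^2$ otherwise. Each main node $y'$, in layer $t$, has an edge to layer $t+1$ of the exit track. Its weight is $1$ if $t>j$ or $y'=y$, and $K^2$ otherwise.
\item Add a state $\partial$ in layer $1$. Add an edge from every non-source state to every main node of layer $1$. Add an edge, if absent, from every main node of layer $n$ to every non-sink state other than $\partial$.
\item Let $k$ be the number of states, $H=(k^2K^2)^N$ and $\kappa=1/(KH)$. Multiply by $\kappa$ the weight of every edge from a non-rare state to a rare state. Finally, give every state an edge to $\partial$ that brings its total outgoing weight to $kK^2$. This edge has weight at least $1$.
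\end{enumerate}
Dividing the weights by $kK^2$ gives a rational stochastic matrix $P$, in polynomial time. Every state leads to $\partial$, and $\partial$ has a loop and leads to every state, so $P$ is irreducible and aperiodic. Given the secret $(X_0,X_N)$, path probabilities are proportional to weights. The paths of length $N$ between two given states have total weight at most $H$. Those among them that use an edge scaled by $\kappa$ have total weight at most $\kappa H\le1$.

\emph{The secrets.} Identify each label with the secret formed by its source and its sink. No edge raises the layer by more than one, so under such a secret every step must raise it. The possible paths are the side path, of weight $1$, and paths through the main graph as in items 2 and 3. The total weight lies in $[1,2]$. Under label $0$, every full path has probability
\[
\theta=\frac{\kappa K}{1+2^n\kappa K}\in[\kappa K/2,\ \kappa K].
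\]
Under a blocked label $(x,y)$ there is one path for each segment. Its weight is $\kappa$ if the segment contains both $x$ and $y$. Its weight is at least $\kappa K^2$ if the ends of the segment are not blocked. Indeed, if its entrance and exit edges both had weight $1$ in item 3, its ends would either equal $(x,y)$ or be more than $\ell$ layers apart.

Under any secret that is not a label, every full path has probability at least $1/H=\kappa K\ge\theta$. If $X_N$ is not rare, this holds because the path has weight at least $1$. If $X_N$ is rare, the path has weight at least $\kappa$, and every competing path uses a scaled edge, because the side paths are the only paths of length $N$ within the rare states.

\emph{The optimum.} Let $U=N+1-D^*$ be the largest expected number of released points. Under label $0$ and under secrets that are not labels, release $\omega(\gamma)$ on the full path $\gamma$. Under blocked labels, release the segment that occurs; an unblocked segment then has probability at least $\kappa K^2/2\ge2^n\theta$. In all cases each segment $\omega$ is produced with probability at least $\theta\,|\{\gamma:\omega(\gamma)=\omega\}|$. Thinning gives $U\ge\theta\Omega$.

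Conversely, a private mechanism releases only main nodes, each at the time given by its layer, since anything else is impossible under some label. The probability that the first and last released nodes form a given blocked pair is at most $\kappa\Sigma$, by computing under that label. Such outputs contribute at most $16n^3\Sigma\kappa<\theta$ to $U$. Computed under label $0$, all other outputs contribute at most $\theta\Omega$. Hence $\lfloor U/\theta\rfloor=\Omega$, and \eqref{count} recovers $\#\mathrm{SAT}$ from $D^*$.\hfill$\square$

\end{document}
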